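# A CONVERSE, UP TO A CONSTANT, OF THE H-MATRIX CONVERGENCE THEOREM FOR PARALLEL MULTISPLITTING WITH TWO SWEEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a range of its parameters, the Multisplitting Unsymmetric Modified Accelerated Overrelaxation (MUSMAOR) method converges for every compatible multisplitting of an H-matrix, that is, of a matrix $A=D-B$ with $\nu=\rho(|D|^{-1}|B|)<1$. We ask how far from the H-matrices an individual real matrix with this convergence property can be. If the symmetric Gauss-Seidel member of the family converges for all compatible multisplittings on two processors, then $\nu<10$, whatever the order and the signs of $A$. No number below 2 can replace 10. For scalar parameters $0\le r_j\le\omega_j\le1$, a bound on $\nu$ independent of the order exists if and only if $r_1r_2>0$, so both sweeps are needed. For symmetric positive definite matrices and scalar weights, we find the exact range of the relaxation parameter for which all compatible multisplittings converge.

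*AMS Mathematics Subject Classification:* 65F10

*Key Words:* multisplitting, H-matrix, necessary condition for convergence, unsymmetric AOR method.

## 1. Introduction

We are concerned with the iterative solution of

$$Ax=b,\qquad A=D-B\in R^{n,n}, \tag{1.1}$$

where $A$ and $D=\mathrm{diag}(A)$ are nonsingular. We write

$$\nu=\nu(A)=\rho(|D|^{-1}|B|), \tag{1.2}$$

so that $A$ is an H-matrix exactly when $\nu<1$.

Multisplitting methods for (1.1) go back to O'Leary and White [1]. Their SOR and AOR versions were shown to converge for H-matrices in [2] and [3].

In [4], Martins and Trigo introduced the MUSMAOR method. Each processor makes a forward and a backward sweep, governed by diagonal matrices $R_1,\Omega_1$ and $R_2,\Omega_2$, and treats a part $W_i$ of the couplings explicitly in both sweeps. For $\nu<1$ the method converges for every compatible multisplitting (see Section 2), provided that $0\le R_j\le\Omega_j$ and the diagonal entries of $\Omega_j$ lie in $(0,2/(1+\nu))$. For a later sufficient condition of this type, for block matrices, see [5].

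This hypothesis ignores the signs of the entries, although cancellation can make the Jacobi and Gauss-Seidel methods converge when $\nu$ is very large. We therefore ask the converse question. *If the method converges for all compatible multisplittings of one given matrix, how large can $\nu$ be?*

The converse results known to us do not answer it. In [6] and [7], H-matrices are characterized by convergence for all matrices having the same moduli of entries, and [8] gives the exact SSOR domain for the class of all matrices with a given $\nu$. The signs are thus free to vary. In [9], necessary and sufficient conditions are given for L-matrices, whose signs exclude cancellation.

The closest result is that of Chazan and Miranker [10] (see also [11]): for a fixed matrix, $\nu<1$ is necessary for the convergence of all asynchronous Jacobi iterations. There, any coupling may use an outdated value. In MUSMAOR the order of the updates is fixed, each sweep offers a choice between old and new values in one triangle only, and the processors synchronize after every step. For this method $\nu<1$ turns out not to be necessary.

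We show that it is necessary up to a constant factor. If the multisplitting symmetric Gauss-Seidel method converges for all compatible multisplittings on two processors, then $10D-B$ is an H-matrix. A bound independent of $n$ also holds for any prescribed parameters with $\Omega_j\ge R_j\ge rI$, $r>0$. One processor suffices, with the constant 16, if the diagonal parameters may vary in $0\le R_j\le\Omega_j\le I$. With a single sweep and parameters in this range, however, $\nu$ can be of order $\sqrt{n/\log n}$. We obtain the best constant for symmetric positive definite matrices with scalar weights. For general matrices we obtain upper and lower bounds for it.

## 2. Multisplitting algorithms

Write $B=L+U$ with $L$ strictly lower and $U$ strictly upper triangular. We call $X$ a *part* of $Y$ if $x_{kj}=\theta_{kj}y_{kj}$ with $0\le\theta_{kj}\le1$ for all $k,j$. As in [4], a multisplitting consists of decompositions

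$$A=D-L_i-U_i-W_i,\qquad i=1,\dots,\alpha, \tag{2.1}$$

with $L_i$ strictly lower and $U_i$ strictly upper triangular, and of diagonal weights $E_i\ge0$ with $\sum_iE_i=I$. It is *compatible* if $|B|=|L_i|+|U_i|+|W_i|$ for all $i$. Equivalently, $L_i$ is a part of $L$ and $U_i$ is a part of $U$.

Let $R_j\ge0$ and $\Omega_j$ be diagonal, $j=1,2$. The diagonal of $\Omega_j$ is positive, except that we admit $R_2=\Omega_2=0$, which gives the methods with one sweep. A step $x\mapsto x^+$ of the MUSMAOR method is

$$\begin{aligned}
y^i&=x+(D-R_1L_i)^{-1}\Omega_1(b-Ax),\\
z^i&=y^i+(D-R_2U_i)^{-1}\Omega_2(b-Ay^i),\qquad x^+=\sum_iE_iz^i.
\end{aligned} \tag{2.2}$$

Its iteration matrix, which is the matrix (2.5) of [4], is

$$\ell_M=\sum_iE_i\,\mathcal G(U_i)\,\mathcal F(L_i), \tag{2.3}$$

where

$$\mathcal F(L')=I-(D-R_1L')^{-1}\Omega_1A,\qquad \mathcal G(U')=I-(D-R_2U')^{-1}\Omega_2A .$$

Convergence means $\rho(\ell_M)<1$.

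**Remarks**

(I) Compatibility is not listed among the hypotheses in [4], but it is used to obtain formula (4.8) there, and it cannot be dropped. For $A=I$, $\alpha=1$, $R_j=\Omega_j=I$ and $L_1=U_1^T=te_2e_1^T$, we get $\rho(\ell_M)=t^2$.

(II) Multiplying (2.1) on the left by $D^{-1}$ preserves $\ell_M$, $\nu$ and compatibility. In the proofs we may therefore take $D=I$.

For a family of iterations (2.2), let $C$ be the supremum of $\nu(A)$ over the matrices (1.1), of all orders, for which every member of the family converges. The table summarizes Section 4. All multisplittings in it are compatible.

**TABLE**

| Parameters | Multisplittings | Result | Theorems |
|---|---|---|---|
| $R_j=\Omega_j=I$ | all, or all with $\alpha=2$ | $2\le C\le10$ | 1, 4 |
| $R_j=r_jI$, $\Omega_j=\omega_jI$ fixed, $0<r\le r_j\le\omega_j\le1$ | all, or all with $\alpha=2$ | $\sqrt2\le C\le 2/r+64/r^3$ | 1, 4 |
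| all $R_j\le\Omega_j\le I$ | all with $\alpha=1$ | $2\le C\le16$ | 2, 5 |
| all $R_j\le\Omega_j\le I$ with $R_2=0$ (or all with $R_1=0$) | all | $C=\infty$ | 3 |
| $R_j=\Omega_j=\omega I$ fixed, $0<\omega<2$; only symmetric positive definite $A$ | all with scalar weights | $C=4/\omega-2$ | 5 |

## 3. Notation and auxiliary results

Moduli and inequalities of vectors and matrices are meant entrywise, and $\|\cdot\|$ is the Euclidean or spectral norm. For index sets $P,Q$, taken in their natural order, $x_P$ is a subvector and $A_{PQ}$ a submatrix. The $s$-th block of a partitioned vector is $x_{(s)}$.

For $m$ a power of 2, let $H_m$ be a Hadamard matrix, so that its entries are $\pm1$ and $H_m^TH_m=mI$. For $c>0$ put $F_c=(c/m)H_m$ and $\varepsilon=c/\sqrt m$. If $F'$ is any part of $F_c$, then

$$\|F_c\|=\varepsilon,\qquad \|\,|F_c|\,\|=c,\qquad |F'-\tfrac12F_c|\le\tfrac12|F_c|,\qquad \|F'\|\le\tfrac12(c+\varepsilon). \tag{3.1}$$

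The first lemma is Chebyshev's bound for a leading coefficient, transferred to the spectral radius. It also follows from Vesentini's subharmonicity theorem (see [12]).

**Lemma 1.** *For $M_0,M_1\in R^{n,n}$ we have $\max_{-1\le t\le1}\rho(M_0+tM_1)\ge\frac12\rho(M_1)$.*

*Proof.* Let $q$ be the maximum. The polynomial $\mathrm{tr}\,(M_0+tM_1)^k$ has degree at most $k$ and is bounded by $nq^k$ on $[-1,1]$. By Chebyshev's theorem [13], its coefficient of $t^k$ satisfies $|\mathrm{tr}\,M_1^k|\le2^{k-1}nq^k$. On the other hand, $\limsup_k|\mathrm{tr}\,M_1^k|^{1/k}=\rho(M_1)$, because $\sum_kz^k\,\mathrm{tr}\,M_1^k=\sum_j(1-\lambda_jz)^{-1}$ has a pole at the reciprocal of each nonzero eigenvalue $\lambda_j$ of $M_1$. □

**Definition 1.** *Let $0<r\le1$. A pair $(R,\Omega)$ of diagonal matrices is of type $(r,\gamma)$ if either*

*(a) $R=\Omega\ge I$ and $\gamma=1$, or*

*(b) $\Omega\ge R\ge rI$ and $\gamma=r^2/8$.*

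The next lemma says that a sweep can be made to move every component. The choice of signs along a triangular order and the use of two levels of moduli are modelled on Rump's work on the sign-real spectral radius [14]. The same is true of the passage from $|Mx|\ge c|x|$ to an eigenvalue of $SM$, with $S$ diagonal, in Section 4.

**Lemma 2.** *Let $A=I-L-U$ be real (possibly singular), let $f\in R^n$ and $v\ge0$, and let $(R,\Omega)$ be of type $(r,\gamma)$. There are a real vector $x$ with $|x|\le v$ and a part $L'$ of $L$ such that the solution of*

$$d=\Omega(f-Ax)+RL'd \tag{3.2}$$

*satisfies $|d|\ge\gamma v$. The same holds with a part $U'$ of $U$ in place of $L'$.*

*Proof.* Given $\xi\ge0$, choose $x_k=\pm\xi_k$ for $k=n,\dots,1$ so that $x_k(f+Ux)_k\le0$. Then $u=f+Ux-x$ satisfies $|u|\ge\xi$ and $u_kx_k\le0$ for all $k$, and $f-Ax=u+Lx$.

In case (a), take $\xi=v$ and $d=\Omega u$. Then $|d|\ge v=|x|$ and $d_kx_k\le0$, so $\Theta d=-x$ for some diagonal $0\le\Theta\le I$. Equation (3.2) holds with $L'=L\Theta$.

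In case (b), define for $k=1,\dots,n$

$$\xi_k=\begin{cases}v_k&\text{if }(|L|\xi)_k\le v_k/2,\\ rv_k/4&\text{otherwise.}\end{cases}$$

With $x$ chosen as above, we select the rows of $L'$ in increasing order so that $|d_k|\ge r\xi_k/2$.

In the first alternative, a zero row gives $|d_k|\ge r(v_k-v_k/2)=r\xi_k/2$. In the second, as row $k$ of $L'$ varies, $d_k$ covers a closed interval of length

$$R_{kk}(|L||d|)_k\ge\tfrac12r^2(|L|\xi)_k\ge\tfrac14r^2v_k=r\xi_k .$$

One of its endpoints has modulus at least $r\xi_k/2$. Since $rv/4\le\xi\le v$, we obtain $|x|\le v$ and $|d|\ge r^2v/8$.

The last assertion follows by reversing the numbering. □

We now show that the results of a forward sweep from one suitable vector fill a box.

**Lemma 3.** *Let $A=I-L-U$ be real, let $v\ge0$, $v\ne0$, $\tau>0$, and let $(R_1,\Omega_1)$ be of type $(r,\gamma)$. Put*

$$Q=\{k:\ r(|L|v)_k\ge2(\tau+1)v_k\},\qquad P=\{1,\dots,n\}\setminus Q. \tag{3.3}$$

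*There are real vectors $x\neq0$ and $y^0$, with $|x|\le v$ and $x_Q=0$, that have the following property. For each real $\eta$ with $\eta_P=0$ and $|\eta|\le\frac12\gamma\tau v$, some part $L'$ of $L$ gives $\mathcal F(L')x=y^0+\eta$.*

*Proof.* The first index with $v_k>0$ belongs to $P$, and $v_P>0$. Lemma 2, applied to $A_{PP}$ with $f=0$, gives $x_P$, a part $L'_{PP}$ of $L_{PP}$, and a solution $d^0_P$ of (3.2), with $|x_P|\le v_P$ and $|d^0_P|\ge\gamma v_P$. In particular $x_P\ne0$. Put $x_Q=0$ and $a=-\Omega_1Ax$. For $k\in P$ let $\sigma_k$ be the sign of $d_k^0$.

We treat the indices $k\in Q$ in increasing order. The set

$$I_k=\Big\{a_k+(R_1)_{kk}\sum_{j<k}\theta_j\,l_{kj}\,\sigma_j\gamma v_j:\ 0\le\theta_j\le1\Big\}$$

is a closed interval of length at least $2(\tau+1)\gamma v_k$. Let $\mu_k$ be its midpoint, choose $\sigma_k=\pm1$ with $\sigma_k\mu_k\ge0$, and put

$$d^0_k=\mu_k+\sigma_k(1+\tau/2)\gamma v_k .$$

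Finally let $y^0=x+d^0$. None of these choices depends on $\eta$.

Given $\eta$, put $d=d^0+\eta$. Then $\sigma_jd_j\ge\gamma v_j$ for every $j$, and $d_k\in I_k$ for $k\in Q$. Since $\sigma_j\gamma v_j$ lies between $0$ and $d_j$, for each $k\in Q$ there are numbers $\theta_{kj}\in[0,1]$ with

$$d_k=a_k+(R_1)_{kk}\sum_{j<k}\theta_{kj}l_{kj}d_j .$$

They define the rows of $L'$ with index in $Q$. For the remaining rows we use $L'_{PP}$ and $L'_{PQ}=0$. Then $d=a+R_1L'd$, that is, $\mathcal F(L')x=x+d$. □

The last lemma will be used for the examples.

**Lemma 4.** *Let $D=I$ and $0\le R_j\le\Omega_j\le I$, and let the multisplitting be compatible. Suppose that $\ell_Mx=\lambda x$ with $x\in\mathbb C^n$ and $|\lambda|\ge1$. The vectors $y^i,z^i$ of (2.2) with $b=0$ satisfy*

$$\begin{aligned}
y^i&=(I-\Omega_1)x+\Omega_1p^i,& p^i&=Bx+L_i'(y^i-x),\\
z^i&=(I-\Omega_2)y^i+\Omega_2q^i,& q^i&=By^i+U_i'(z^i-y^i),
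\end{aligned} \tag{3.4}$$

*where $L'_i$ and $U'_i$ are parts of $L$ and $U$, with $L_i'=0$ if $R_1=0$ and $U_i'=0$ if $R_2=0$. The vector with entries $w_k=\max_i\max(|p^i_k|,|q^i_k|)$ satisfies*

$$|x|,\ |y^i|,\ |z^i|\le w\le|B|w . \tag{3.5}$$

*Proof.* Write $R_j=\Omega_j\Theta_j$ with diagonal $0\le\Theta_j\le I$, taking $\Theta_j=0$ if $R_j=0$. Then (3.4) holds with $L_i'=\Theta_1L_i$ and $U_i'=\Theta_2U_i$. Fix $k$ and put $s_j=1-(\Omega_j)_{kk}$. We have

$$(\lambda-s_1s_2)x_k=\sum_i(E_i)_{kk}\big[s_2(1-s_1)p_k^i+(1-s_2)q^i_k\big].$$

The right side has modulus at most $(1-s_1s_2)w_k$, while $|\lambda-s_1s_2|\ge1-s_1s_2>0$. Hence $|x|\le w$, and then $|y^i|,|z^i|\le w$ by (3.4). Each of $p_k^i$ and $q_k^i$ has the form $\sum_jb_{kj}\zeta_j$, where $\zeta_j$ is a convex combination of $x_j,y_j^i,z^i_j$. Therefore $w\le|B|w$. □

## 4. Convergence results

In the main theorem, the matrix and the four parameter matrices are prescribed, and only the multisplitting is chosen.

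**Theorem 1.** *Let $A$ be as in (1.1), let $(R_1,\Omega_1)$ and $(R_2,\Omega_2)$ be of type $(r,\gamma)$, and let $r\nu\ge6$. There is a compatible multisplitting with $\alpha=2$ and $U_1=U_2$ such that*

$$\rho(\ell_M)\ge\frac{\gamma^2(r\nu-2)^2}{64}. \tag{4.1}$$

*Consequently, for any $A$ as in (1.1), convergence for all compatible multisplittings with $\alpha=2$ implies*

$$\nu<10\quad\text{if } R_j=\Omega_j\ge I,\ j=1,2,$$

$$\nu<\frac2r+\frac{64}{r^3}\quad\text{if }\Omega_j\ge R_j\ge rI,\ j=1,2,\ 0<r\le1 .$$

*Proof.* Let $D=I$ and $\tau=(r\nu-2)/4\ge1$. By the Perron-Frobenius theorem, there is $v\ge0$, $v\ne0$, with $|B|v=\nu v$. Take $P,Q,x,y^0$ from Lemma 3. Since $r\nu=4\tau+2$,

$$r(|U|v)_k\ge2\tau v_k,\qquad k\in P. \tag{4.2}$$

We first construct a vector $\eta$ with $\eta_P=0$ and a part $U'$ of $U$ for which the solution of

$$g=-\Omega_2A\eta+R_2U'g \tag{4.3}$$

is large. Put $U'_{QP}=0$. The rows of (4.3) with index in $Q$ then involve only $\eta_Q$ and $g_Q$. Lemma 2, applied to $A_{QQ}$ with $f=0$ and with $\gamma\tau v_Q$ in place of $v$, provides $\eta_Q$ and $U'_{QQ}$ such that

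$$|\eta|\le\gamma\tau v,\qquad |g_Q|\ge\gamma^2\tau v_Q .$$

We choose the rows $k\in P$ of $U'$ in decreasing order. Suppose that $|g_j|\ge\gamma^2\tau v_j$ for all $j>k$. As row $k$ varies, $g_k$ covers a closed interval of length $(R_2)_{kk}(|U||g|)_k$, which is at least $2\gamma^2\tau^2v_k$ by (4.2). At one of its endpoints,

$$|g_k|\ge\gamma^2\tau^2v_k . \tag{4.4}$$

As $\tau\ge1$, the induction continues, and (4.4) holds for all $k\in P$.

By Lemma 3, there are parts $L_1,L_2$ of $L$ with

$$\mathcal F(L_1)x=y^0+\tfrac12\eta,\qquad \mathcal F(L_2)x=y^0-\tfrac12\eta .$$

Put $U_1=U_2=U'$ and $\ell_i=\mathcal G(U')\mathcal F(L_i)$. Then

$$(\ell_1-\ell_2)x=\mathcal G(U')\eta=\eta+g .$$

We have $\eta_P=0$, $x_Q=0$ and $|x|\le v$, so (4.4) gives $|(\ell_1-\ell_2)x|\ge\gamma^2\tau^2|x|$. Hence there is a real diagonal matrix $S$ with $|S|\le I$ and

$$S(\ell_1-\ell_2)x=\gamma^2\tau^2x .$$

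For $-1\le t\le1$ take the weights $E_1=\frac12(I+tS)$ and $E_2=\frac12(I-tS)$. Then

$$\ell_M=M_0+tM_1,\qquad M_0=\tfrac12(\ell_1+\ell_2),\quad M_1=\tfrac12S(\ell_1-\ell_2). \tag{4.5}$$

Since $x\ne0$, we have $\rho(M_1)\ge\gamma^2\tau^2/2$. By Lemma 1, some $t$ gives $\rho(\ell_M)\ge\gamma^2\tau^2/4$, which is (4.1).

If $r\nu\ge2+8/\gamma$, then $r\nu\ge6$ and the right side of (4.1) is at least 1. The last two assertions are the cases $r=\gamma=1$ and $\gamma=r^2/8$. □

**Remark.** The matrix $\mathcal G(U')\mathcal F(L')$ is affine in each single entry of $L'$ and $U'$, as the finite Neumann series show. It is therefore a convex combination of the matrices obtained when every entry of $L$ and $U$ is either kept or set to zero. So (4.1) can also be reached with such splittings only, if $\alpha$ is not restricted.

The divergence does not depend on the presence of weights. A diagonal relaxation matrix can take the place of the second processor.

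**Theorem 2.** *Let $A$ be as in (1.1) with $\nu\ge16$, and let $R_2=\Omega_2=I$. There are a compatible splitting $(\alpha=1)$ and diagonal matrices $\frac14I\le R_1\le\Omega_1\le I$ such that $\rho(\ell_M)\ge9/8$.*

*Proof.* Let $D=I$ and write $A^T=I-\tilde L-\tilde U$, where $\tilde L=U^T$ and $\tilde U=L^T$. Choose $v\ge0$, $v\ne0$, with $|B^T|v=\nu v$. Apply Lemma 3 to $A^T$, with the pair $(I,I)$, $r=\gamma=1$ and $\tau=3$, to obtain $P,Q,x,y^0$. For $k\in P$ we have $(|\tilde U|v)_k\ge8v_k$.

Let $R_1$ have the diagonal entries $1$ on $Q$ and $\frac14$ on $P$. We choose $\eta$ with $\eta_P=0$ and a part $\tilde U'$ of $\tilde U$ with $\tilde U'_{QP}=0$, and define $g$ by

$$g=-A^T(y^0+\eta)+\tilde U'R_1g .$$

Lemma 2, applied to $(A^T)_{QQ}$ with the pair $(I,I)$ and $f=-(A^Ty^0)_Q$, gives $\eta_Q$ and $\tilde U'_{QQ}$ with $|\eta|\le\frac32v$ and $|g_Q|\ge\frac32v_Q$.

The rows $k\in P$ are again chosen in decreasing order. If $(R_1|g|)_j\ge\frac32v_j$ for all $j>k$, then $g_k$ covers an interval of length at least $12v_k$. We can thus make $|g_k|\ge6v_k$, and then $(R_1|g|)_k\ge\frac32v_k$. It follows that $Sg=6x$ for a real diagonal $S$ with $|S|\le I$ and $S_{QQ}=0$.

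By Lemma 3, there is a part $\tilde L'$ of $\tilde L$ such that

$$g=-(I-\tilde U'R_1)^{-1}A^T\big[I-(I-\tilde L')^{-1}A^T\big]x . \tag{4.6}$$

Put $L_1=(\tilde U')^T$, $U_1=(\tilde L')^T$ and $\Omega_1=\frac12(I+R_1)+\frac38tS$. For $-1\le t\le1$ we have $R_1\le\Omega_1\le I$, and $\ell_M=M_0+tM_1$ with $M_0$ independent of $t$ and

$$M_1=-\tfrac38\big[I-(I-U_1)^{-1}A\big](I-R_1L_1)^{-1}SA .$$

Moving the last factor to the front shows that $M_1$ has the same eigenvalues as

$$N=-\tfrac38\big[I-A(I-U_1)^{-1}\big]A(I-R_1L_1)^{-1}S .$$

By (4.6), $N^Tx=\frac38Sg=\frac94x$. Lemma 1 completes the proof. □

We next show that the converse fails when one sweep is absent or is of Jacobi type.

**Theorem 3.** *Let $h\ge2$ and $n=h4^h$. There is a nonsingular $A\in R^{n,n}$ with unit diagonal and*

$$\nu(A)>2^{h-3}\ge\tfrac18\sqrt{n/\log_4n}$$

*for which the method converges for all compatible multisplittings and all $0\le R_j\le\Omega_j\le I$ with $R_2=0$. The same holds, for another matrix, with $R_1=0$ in place of $R_2=0$.*

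*Proof.* Let $m=4^h$ and $K=F_{\sqrt m/2}$, so that $\|K\|=\frac12$ and $\|\,|K|\,\|=\frac12\sqrt m$. Let $B$ consist of $h\times h$ blocks of order $m$, the nonzero ones being

$$B_{s,s+1}=K\quad(1\le s<h),\qquad B_{h,1}=m^{-1/2}I .$$

Then $\|B\|\le\frac12$, so $A=I-B$ is nonsingular. Moreover

$$\nu^h=(\sqrt m/2)^{h-1}m^{-1/2}=2^{h^2-3h+1}.$$

Let $R_2=0$, suppose that $\ell_Mx=\lambda x$ with $|\lambda|\ge1$, and use the notation of Lemma 4. The first $h-1$ block rows of $L$ vanish. Hence, for $s<h$, the block $y^i_{(s)}$ does not depend on $i$, and

$$p^i_{(s)}=Kx_{(s+1)},\qquad q^i_{(s)}=Ky^i_{(s+1)}. \tag{4.7}$$

For $s\le h-2$ neither vector depends on $i$, so

$$\|w_{(s)}\|\le\tfrac12\|x_{(s+1)}\|+\tfrac12\|y_{(s+1)}\|\le\|w_{(s+1)}\| .$$

Together with $w\le|B|w$, this yields

$$\|w_{(1)}\|\le\|w_{(h-1)}\|\le\tfrac12\sqrt m\,\|w_{(h)}\|\le\tfrac12\|w_{(1)}\| .$$

Thus $w_{(1)}=0$, and (3.5) gives $w=0$ and $x=0$. Therefore $\rho(\ell_M)<1$.

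For $R_1=0$, reverse the numbering of the unknowns and keep the labels of the blocks. Now $L_i'=0$, and the block rows of $U$ with labels $s<h$ vanish. So $y^i$ does not depend on $i$, (4.7) still holds, and the same argument applies. □

Theorems 1 and 3 give the following classification.

**Corollary 1.** *Fix $R_j=r_jI$ and $\Omega_j=\omega_jI$ as in Section 2, with $0\le r_j\le\omega_j\le1$. The values $\nu(A)$ of the matrices (1.1) for which all compatible multisplittings converge are bounded independently of $n$ if and only if $r_1r_2>0$.*

The constant in Theorem 1 cannot be reduced to 1.

**Theorem 4.** *(i) For each $0<c<\sqrt2$ there is a symmetric positive definite $A$ with $\nu(A)=c$ for which the method converges for all compatible multisplittings and all $0\le R_j\le\Omega_j\le I$.*

*(ii) For each $0<c<2$ there is a matrix (1.1) with $\nu(A)=c$ for which the method with $R_j=\Omega_j=I$ converges for all compatible multisplittings.*

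*Proof.* Put $F=F_c$, with $m$ so large that $\varepsilon<1$. In both parts $A=I-B$, $\|B\|=\varepsilon$, and all row sums of $|B|$ equal $c$. We assume that $\ell_Mx=\lambda x$ with $|\lambda|\ge1$, and show that $x=0$ once $m$ exceeds a bound depending only on $c$.

(i) Let

$$B=\begin{pmatrix}0&F\\F^T&0\end{pmatrix}. \tag{4.8}$$

In the notation of Lemma 4, put $N_s=\|w_{(s)}\|$. By (3.5), $N_1\le cN_2$. The vector

$$d=y_{(1)}-x_{(1)}=(\Omega_1)_{(1)}\big(Fx_{(2)}-x_{(1)}\big),$$

where $(\Omega_1)_{(1)}$ is the first diagonal block of $\Omega_1$, does not depend on $i$. Its norm is at most $N_1+\varepsilon N_2$. From (3.4) and (3.1),

$$|p^i_{(2)}|\le\tfrac12|F^T(x_{(1)}+y_{(1)})|+\tfrac12|F^T||d|,\qquad q^i_{(2)}=F^Ty_{(1)} .$$

Therefore

$$N_2\le2\varepsilon N_1+\tfrac c2(N_1+\varepsilon N_2)\le\tfrac12(c^2+5c\varepsilon)N_2 .$$

For large $m$ the last factor is less than 1, so $w=0$ and $x=0$.

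(ii) Fix $\theta$ with $c/2<\theta<1$ and $h\ge2$ with $c\theta^{h-1}\le\frac12$. Let the nonzero blocks of $B$ be $B_{s,s+1}=F$ for $1\le s<h$ and $B_{h,1}=F$. By (3.1), for large $m$ every part of $F$ has norm at most $\theta$. Put

$$X=\max_s\|x_{(s)}\|,\qquad u_s=\max_i\big(\|y^i_{(s)}\|+\|z^i_{(s)}\|\big).$$

With parts $F'$ of $F$ that depend on $i$ and on the block, the sweeps read

$$y^i_{(s)}=Fx_{(s+1)},\qquad z^i_{(s)}=F'z^i_{(s+1)}+(F-F')y^i_{(s+1)}\qquad(s<h),$$

$$y^i_{(h)}=F'y_{(1)}+(F-F')x_{(1)},\qquad z^i_{(h)}=Fy_{(1)} .$$

Hence $u_h\le\theta\|x_{(1)}\|+2\varepsilon X$, and $u_s\le\theta u_{s+1}+\varepsilon X$ for $s<h$. With $\delta=2\varepsilon/(1-\theta)$, induction gives

$$u_s\le\theta^{h-s+1}\|x_{(1)}\|+\delta X .$$

For an index $k$ in a block $s<h$, the Cauchy-Schwarz inequality yields $|x_k|\le\max_i|z_k^i|\le cm^{-1/2}u_{s+1}$. So $\|x_{(s)}\|\le cu_{s+1}$. The case $s=1$ gives $\|x_{(1)}\|\le4\delta X$, and then $\|x_{(s)}\|\le10\delta X$ for every $s<h$. Also $\|x_{(h)}\|\le\|Fy_{(1)}\|\le\varepsilon^2X$. For large $m$ this forces $X=0$. □

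For a symmetric positive definite matrix and scalar weights the answer is exact. Put $\hat B=D^{-1/2}BD^{-1/2}$, let $X_+$ denote the entrywise positive part of $X$, and define

$$\kappa=\kappa(A)=\max_S\rho\big((-S\hat BS)_+\big), \tag{4.9}$$

where $S$ runs over the diagonal matrices with diagonal entries $\pm1$. The proof below combines the energy identity behind the Ostrowski-Reich theorem [15] with the familiar averaging argument for cuts of a graph.

**Theorem 5.** *Let $A$ be symmetric positive definite and $\omega>0$. The following statements are equivalent.*

*(i) $\omega<2/(1+\kappa)$.*

*(ii) The method converges for all compatible multisplittings whose weights are multiples of $I$, and for all $0\le R_j\le\Omega_j\le\omega I$.*

*(iii) The method with $R_j=\Omega_j=\omega I$ converges for all compatible splittings with $\alpha=1$ and $U_1=L_1^T$.*

*Moreover $\nu/2\le\kappa\le\nu$, so that (iii) implies*

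$$\omega<\frac4{2+\nu}. \tag{4.10}$$

*For every prescribed $\nu>0$, the infimum of $\kappa(A)$ is $\nu/2$. Thus (4.10) is the best bound that (iii) implies in terms of $\nu$.*

*Proof.* Passing to $D^{-1/2}AD^{-1/2}$ replaces $\ell_M$ by a similar matrix, so we may take $D=I$.

Write a real unit vector as $u=S|u|$. The maximum of $-u^TWu$ over the symmetric parts $W$ of $B$ is $|u|^T(-SBS)_+|u|$. Maximizing over $u$ gives

$$\kappa=\max\{-\lambda_{\min}(W):\ W\text{ is a symmetric part of }B\}. \tag{4.11}$$

Assume (i). A forward sweep has the matrix $\mathcal F=I-M^{-1}A$, where $M=\Omega_1^{-1}-L'$ and $L'=\Omega_1^{-1}R_1L_i$ is a part of $L$. By (4.11), the matrix

$$M+M^T-A=2\Omega_1^{-1}-I+(B-L'-L'^T)$$

is positive definite. The identity

$$A-\mathcal F^TA\mathcal F=(M^{-1}A)^T(M+M^T-A)(M^{-1}A)$$

shows that $\mathcal F$ is a strict contraction in the norm $(x^TAx)^{1/2}$. The same is true of a backward sweep, if there is one. So $\ell_M$ is a convex combination of strict contractions, and (ii) follows. Clearly (ii) implies (iii).

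If (i) fails, take $W_1$ extremal in (4.11), and define $L_1=U_1^T$ by (2.1). With $R_j=\Omega_j=\omega I$ and $M=\omega^{-1}I-L_1$,

$$I-\ell_M=M^{-T}\big[(2/\omega-1)I+W_1\big]M^{-1}A .$$

The matrix in brackets is not positive definite, and it is congruent to $A^{1/2}(I-\ell_M)A^{-1/2}$. Hence $\ell_M$ has a real eigenvalue at least 1, and (iii) fails.

The inequality $(-SBS)_+\le|B|$ gives $\kappa\le\nu$. The mean of $(-SBS)_+$ over all $S$ is $\frac12|B|$, and $\rho$ is convex on symmetric matrices, so $\kappa\ge\nu/2$. Finally, for (4.8) with any $c>0$ and $m>c^2$, we have $\nu=c$, and $\kappa\le\frac12(c+\varepsilon)$ by (3.1) and (4.11). Let $m\to\infty$. □

**Remark.** Deciding (iii) is NP-hard, already for symmetric M-matrices and $\omega=3/2$. Given positive integers $a_1,\dots,a_n$ with sum $T$, let $A$ have diagonal entries $3T/a_k$ and off-diagonal entries $-2$. Then $\nu\le2/3$ and

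$$\kappa=\frac2{3T}\max_{Z}\Big(\sum_{k\in Z}a_k\sum_{k\notin Z}a_k\Big)^{1/2}\le\frac13,$$

where $Z$ runs over the subsets of $\{1,\dots,n\}$. So (iii) fails exactly when the $a_k$ can be divided into two groups with equal sums, which is the NP-complete problem PARTITION [16].

We conclude with the extrapolated method of [4], whose iteration matrix is $\ell_{RM}=\beta\ell_M+(1-\beta)I$. For each fixed $\beta\ne0$, its convergence also forces a bound on $\nu$ independent of $n$.

**Theorem 6.** *Let $A$ be as in (1.1), let both pairs $(R_j,\Omega_j)$ be of type $(r,\gamma)$, let $r\nu\ge6$, and let $\beta$ be real. There is a compatible multisplitting with $\alpha=2$ such that*

$$\rho(\ell_{RM})\ge|\beta|\,\frac{\gamma^2(r\nu-2)^2}{64}.$$

*Proof.* By (4.5), $\ell_{RM}$ is affine in $t$, and the coefficient of $t$ is $\beta M_1$. Apply Lemma 1. □
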